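# Can a Blind Teacher Teach Cooperation? Game-Independent Curricula for Tabular Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent gradient learners can settle on poor conventions, and separately trained teams can settle on different ones. We show that a teacher can remove both failures without knowing the game or observing the learners. The setting is a finite-horizon, fully observed, common-reward Markov game with exploring starts. The teacher mixes the game with drills that reward a single joint action, and gradually withdraws each drill. The learners use tabular projected or clipped-softmax policy gradient, with a small exploration rate and large batches. From arbitrary initial policies, teams trained on the same random schedule output the same globally near-optimal policy with high probability, even when the game has incompatible optima. The number of episodes is polynomial for each fixed number of roles. In general it is quasi-polynomial in the size of the joint-action table and the other parameters. For a two-role matrix game with $n$ actions and optimality gap $\gamma$, $O(n^2/\gamma)$ stages suffice at constant confidence. This bound also covers best-response learners, for which we prove that $\Omega(1/\gamma)$ stages are necessary.

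## 1 Introduction

A convention can be inferior and still be stable, because the first agent to abandon it causes a mismatch. This limits what solution-set guarantees say about training. Anonymous (2026) defines a *compatibility margin* that certifies when all near-optimal self-play policies work together. That paper also observes that private-action policy gradient need not reach a near-optimal policy. Its exact teachers are given the return tables, and its main identity excludes action-dependent paths. We ask whether the choice of environments can supply the missing optimization guarantee without either restriction.

Suppose two roles earn $.9$ for matching on one convention, $1$ for matching on the other, and $0$ otherwise. Both conventions are strict equilibria. Now pay a bonus $u$ for one of the two *mismatches*. When $u>1$, a team on either convention moves to that mismatch, since only one role has to change. Lower the bonus slowly. When $.9<u<1$, the only profitable exit leads to the better convention, and the team stays there after the bonus is gone. The teacher did not need to know which convention was better. The fading bonus made the learners compare two outcomes that their gradients would not otherwise compare.

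A general result needs more than this example. The useful mismatch is unknown, and trying a wrong one must not dislodge an optimal team. With more than two roles, the optimum can be several unilateral changes away, across payoffs the teacher cannot see. In a Markov game those payoffs also depend on behavior at later states, and they are observed only through samples.

**Results and scope.** Theorem 1 gives a random schedule whose law is independent of rewards and transitions. With high probability it brings gradient learners to a globally near-optimal policy that does not depend on their initialization or their samples. It assumes tabular policies, observed states, exploring starts, common action labels, and the ability to replace an episode's reward by a drill. Exploration, logit clipping, and batch size take prescribed values. Step sizes may vary freely within a known interval. Corollary 8 allows hidden conflicting sources and drops exploring starts, but it needs one drill per joint policy and has cost quasi-polynomial in the number of such policies. Section 6 gives lower bounds. Our polynomials are large, and we report no experiments.

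## 2 Related work

Zero-shot coordination asks separately trained agents to play together (Hu et al., 2020). Environment diversity helps empirically, alone or with partner diversity (Jha et al., 2025; P. Zhang et al., 2026). Anonymous (2026) analyzes stationary mixtures of environments and motivates our question. The closest curriculum method is CURO, which escapes poor equilibria by first reducing a miscoordination penalty (Shi et al., 2022). Its evidence is empirical, and its authors name the need for an explicit penalty as a main limitation. Our drills use no knowledge of the reward.

Suboptimal equilibria are a classical obstacle for independent learners (Claus & Boutilier, 1998); Li et al. (2026) study such traps in common-reward bandits. General finite-time results for independent policy gradient in Markov potential games guarantee approximate Nash equilibria (Leonardos et al., 2022; Ding et al., 2022). Team optimality has been obtained by changing the learner, through optimism, adaptive play, aspiration levels, or log-linear noise (Lauer & Riedmiller, 2000; Wang & Sandholm, 2002; Yongacoglu et al., 2019; R. Zhang et al., 2024). A purpose-built team could also agree to enumerate its joint actions. We keep the gradient updates and change only the frequencies of environments.

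Payments can steer learners toward a chosen outcome (Monderer & Tennenholtz, 2004; B. Zhang et al., 2023). The latter work covers general-sum games and arbitrary no-regret learners, but its mediator knows the game and observes play. To our knowledge, no earlier result gives finite-time team optimality for independent policy gradient through a reward schedule that uses neither kind of information.

Several ingredients are borrowed. Training later decisions first follows policy search by dynamic programming and reverse curricula (Bagnell et al., 2003; Florensa et al., 2017). We break ties by the isolation argument of Mulmuley et al. (1987), with shared randomness as in replicable learning (Impagliazzo et al., 2022). Our invariant boxes resemble the closed strategy sets of Basu & Weibull (1991), and our recursion follows the midpoint pattern of Savitch (1970). Decaying perturbations are used heuristically in hysteretic optimization (Zaránd et al., 2002). The new step is a fade that can reach an unknown optimum and provably returns any team that it draws away from that optimum.

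## 3 What a blind teacher can deliver

There are $N\ge2$ roles, each with $n\ge2$ actions. Write $K=n^N$ for the number of joint actions, or *profiles*. The finite state set $S$ is divided into $H$ layers, and every role observes the state. A state and a profile determine the law of a nonnegative common reward and, before layer $H$, of a state in the next layer. Rewards in an episode sum to at most $1$. Every state is the starting state with probability at least $\rho>0$.

We call this game the *task*. Actions may steer its paths. Its reward may be a mixture of conflicting sources with common dynamics.

**Drills and schedules.** Drill $(h,w)$ has the task's starts and transitions. It pays $1$ if profile $w$ is played in layer $h$, and nothing else. A *stage* assigns weights $u_{h,w}\ge0$. With $Z=1+\sum u_{h,w}$, each of its episodes comes from the task with probability $1/Z$ and from drill $(h,w)$ with probability $u_{h,w}/Z$. Learners are not told which was drawn. A *blind schedule* is a random finite sequence of stages, drawn without access to the rewards, transitions, or learners' behavior.

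**Gradient learners.** Each role keeps a distribution $x(\cdot\mid s)$ at each state and privately samples from $\tilde x=(1-\epsilon)x+\epsilon/n$. From a batch of $m$ episodes it forms the REINFORCE estimate (Williams, 1992)

$$
\hat f_b(s)=\frac1m\sum_{\text{episodes}}\frac{\mathbf 1\{s\text{ is visited and the role plays }b\text{ there}\}}{\tilde x(b\mid s)}\,Y_s, \tag{1}
$$

where $Y_s$ is the reward from $s$ onward. It then applies one of two rules at every state:

- *Projected:* replace $x$ by the Euclidean projection of $x+\lambda\hat f$ onto the simplex.
- *Clipped softmax:* keep logits $z\in[-L,0]^n$ with maximum $0$, and let $x\propto e^z$. Add $\lambda\hat f$ to $z$, subtract the maximum, and raise entries below $-L$ to $-L$.

Roles may use different rules. The step size $\lambda\in[\alpha,1]$ may depend on the role, the state, and the past. A stage lasts $\tau$ updates. Initial policies are arbitrary but do not depend on the schedule. At the end, each role outputs its most probable action at each state.

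**Theorem 1 (Blind teaching).** *Let $0<\beta,\delta\le1/2$, $0<\alpha\le1$, and $X=KH|S|/(\beta\delta)$. There are a blind schedule and settings $\epsilon,L,m,\tau$, depending only on $N,n,H,|S|,\rho,\alpha,\beta,\delta$, with the following property.*

*For every task as above, the draw of the schedule determines a deterministic joint policy $\pi^\circ$ that is $\beta$-optimal for the task from every state. Any team of gradient learners outputs $\pi^\circ$ with probability at least $1-\delta$ over the schedule and its samples. Moreover:*

1. *For $N=2$, the schedule has $O(Hn^2X\log(|S|/\delta))$ stages and uses $(X/(\alpha\rho))^{O(1)}$ episodes.*
2. *For every $N$, it uses $X^{O(\log^2N)}(\alpha\rho)^{-O(1)}$ episodes.*
3. *Suppose $N=2$ and a gap $\gamma\in(0,1]$ is known: at every state, one profile's optimal action value exceeds all others by at least $\gamma$. Then a blind schedule with $O(Hn^2\gamma^{-1}\log(|S|/\delta))$ stages, and settings that also depend on $\gamma$, makes $\pi^\circ$ exactly optimal.*

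Given a set of harmful pairs of deterministic joint policies, the margin $\Gamma$ of Anonymous (2026) is the minimum, over those pairs, of the larger self-play optimality gap.

**Corollary 2 (Competence and compatibility).** *Under the assumptions of Theorem 1, train two teams separately. Each of the following holds with probability at least $1-2\delta$.*

- *If they share the draw of the schedule, they output the same $\beta$-optimal policy. Cross-play then equals self-play on every target, even if $\Gamma=0$.*
- *If they use independent draws and the task has $\Gamma>\beta$, their outputs are $\beta$-optimal and do not form a harmful pair.*

Both statements follow from a union bound over the two teams.

## 4 Fading bonuses: crossing between equilibria

### 4.1 Two properties of local learning

We first consider one state and a payoff table $G:[n]^N\to\mathbb R$ that is fixed within each stage. A set of one role's actions *leads by $g$* against a choice of the other roles if each of its members pays at least $g$ more than each nonmember.

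An action is *active* if it has positive probability under the projected rule, or a logit above $-L$ under the softmax rule. A *box* is a nonempty product $A=A_1\times\dots\times A_N$. A team is *locked in* $A$ if every active action of each role $k$ lies in $A_k$. It is *locked at* $v$ if it is locked in $\{v\}$.

**Definition 3 (Local team).** A team is *$(g,B)$-local*, where $0<g\le1$ and $B\ge4$, if each stage satisfies two conditions.

- **(S) Settling.** Let $A'\subseteq A$ be boxes. Suppose that, for each $k$, both $A_k$ and $A'_k$ lead by $g$ against every choice of the other roles from $A$. A team that starts locked in $A$ remains locked in $A$ throughout and ends locked in $A'$.
- **(C) Capture.** Let $G=Q+B\mathbf 1_w$ with $0\le Q\le2$. If each role $k\ge2$ initially gives $w_k$ probability at least $1/n$, the team ends locked at $w$.

The definition does not require convergence to an equilibrium in general. Section 5 verifies it for gradient learners on our schedules.

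Two profiles are *neighbors* if they differ in exactly one role. A *$g$-peak* is a profile that beats each of its neighbors by at least $g$.

**Lemma 4 (Staying and stepping).** *Let a $(g,B)$-local team start a stage locked at $v$.*

1. *If $v$ is a $g$-peak, the team stays locked at $v$.*
2. *If a neighbor $w$ is a $g$-peak and $v$ beats its other neighbors by at least $g$, the team ends locked at $w$.*

*Proof.* For the first claim, apply (S) with $A=A'=\{v\}$. For the second, take $A=\{v,w\}$ and $A'=\{w\}$. Both $v$ and $w$ beat all their neighbors outside $A$ by $g$, so every $A_k$ leads. Since $w$ is a $g$-peak, every $A'_k$ leads too. ∎

In the rest of this section, $0\le Q\le2$ is unknown to the teacher. It has a maximizer $v^*$ that beats every other profile by at least $\gamma$, where $1/\gamma$ is a positive integer.

### 4.2 Two roles

A *round* picks a uniformly random profile $w$ and runs the stages $Q+u\mathbf 1_w$ for

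$$
u=B,\quad 3,\quad 3-\gamma/4,\quad 3-2\gamma/4,\quad\dots,\quad0. \tag{2}
$$

Write $v^*=(i^*,j^*)$. Call the round *lucky* if $w=(i^*,j)$, where $j$ is the first most probable action of role 2 when the round begins. Given the past, this has probability $n^{-2}$.

**Proposition 5 (One fade).** *A $(\gamma/4,B)$-local team ends a round locked at $v^*$ if it began the round locked at $v^*$, or if the round is lucky.*

*Proof.* In a lucky round, (C) locks the team at $w$ during the first stage. If $w=v^*$, or if $w$ is not a neighbor of $v^*$, then $v^*$ is a $\gamma$-peak throughout. Lemma 4 settles these cases.

Now let $w=(i^*,j)$ with $j\ne j^*$. Put $c=Q(v^*)$ and $A=\{i^*\}\times\{j,j^*\}$. Every profile outside $A$ pays at most $c-\gamma$. Hence (S) keeps a team locked in $A$ in every stage with $G(w)\ge c-\gamma/2$. This applies both to a team starting at $v^*$ and to a team captured at $w$.

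That inequality holds at $u=3$ and fails at $u=0$. In the last stage where it holds,

$$
c-\gamma/2\le G(w)<c-\gamma/4 .
$$

Here $\{j^*\}$ leads by $\gamma/4$ against $i^*$, so (S) with $A'=\{v^*\}$ locks the team at $v^*$. In all later stages $v^*$ is a $\gamma/2$-peak. The remaining case, $w=(i,j^*)$ with the team starting at $v^*$, is symmetric. ∎

An unlucky round may harm a suboptimal team, but it always restores an optimal one. Repetition therefore gives success probability $1-\delta$ in $O(n^2\gamma^{-1}\log(1/\delta))$ stages.

### 4.3 Any number of roles

With more roles, two profiles may have no common neighbor. We join them by a path and fade its bonuses at nested speeds. Random offsets prevent two exits from becoming attractive at nearly the same time.

Put $\ell=1+\lceil\log_2N\rceil$ and fix an integer $M\ge2$. For $0\le d<\ell$, define

$$
g_0=\gamma,\qquad \Delta_d=g_d/2,\qquad g_{d+1}=\Delta_d/M, \tag{3}
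$$

and draw independent offsets $\sigma_d$ uniformly from $[0,\Delta_d)$. They are drawn once and reused in every round.

For a path $P$ of distinct profiles, define $\mathrm{Fade}_d(P)$ as follows. It does nothing if $P$ is empty. Otherwise write $P=(P_1,w,P_2)$, where the *pivot* $w$ is the first vertex if $d=0$ and a middle vertex if $d>0$. For each *level*

$$
u\in(\sigma_d+\Delta_d\mathbb Z)\cap[0,4d+4),
$$

in decreasing order, set the bonus on $w$ to $u$. Run one stage, then $\mathrm{Fade}_{d+1}(P_1)$, then $\mathrm{Fade}_{d+1}(P_2)$, keeping this bonus in place. Remove it after the last level. A path with at most $N$ vertices uses only depths $d<\ell$.

A *round* now picks independent uniform profiles $w,y$. Let $P$ be a fixed shortest path from $w$ to $y$, with $y$ deleted if $y\ne w$. The round runs the capture stage $Q+B\mathbf 1_w$ and then $\mathrm{Fade}_0(P)$. It is *lucky* if $y=v^*$ and $w$ lists each role's first most probable action at the start of the round. Given the past, this has probability $K^{-2}$.

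Call the offsets *separated for $Q$* if

$$
\operatorname{dist}\big(Q(w)+\sigma_d-Q(v)-\sigma,\ \Delta_d\mathbb Z\big)\ge g_{d+1} \tag{4}
$$

for all profiles $v,w$, all $d<\ell$, and all $\sigma\in\{0,\sigma_0,\dots,\sigma_{d-1}\}$. Each condition fails with probability $2/M$. Separation therefore fails with probability at most $2K^2\ell^2/M$.

**Proposition 6 (Nested fades).** *Suppose the offsets are separated for $Q$. A $(g_\ell,B)$-local team ends a round locked at $v^*$ if it began the round locked at $v^*$, or if the round is lucky. A round has at most $1+(12\ell/g_\ell)^\ell$ stages.*

The inner fades let a team at the pivot compare it with every profile near the path. The outer fade then releases the team to the best of them. Appendix A gives the induction.

## 5 Do sampled gradients follow the schedule?

**The full schedule.** Draw independent *tilts* $\xi_{h,w}$ uniformly from $[0,\beta/H]$. Drill $(h,w)$ has base weight $\xi_{h,w}$ in every stage. Process the layers in the order $H,\dots,1$. The *block* for layer $h$ consists of $R$ independent rounds from Section 4, where a bonus on $w$ is added to the weight of drill $(h,w)$. Take

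$$
\frac1\gamma=\lceil4X\rceil,\qquad M=\Big\lceil\frac{8K^2\ell^2|S|}{\delta}\Big\rceil,\qquad R=\Big\lceil\frac1{p_0}\log\frac{4|S|}{\delta}\Big\rceil. \tag{5}
$$

For two roles, use Section 4.2 with $p_0=n^{-2}$ and $g=\gamma/4$. Otherwise use Section 4.3 with $p_0=K^{-2}$ and $g=g_\ell$. With $C_0=24(2n)^N/(\alpha\rho)$, set

$$
L=2\log\frac{32NnC_0H}{g},\qquad B=C_0L,\qquad \epsilon=ne^{-L},\qquad \tau=2\Big\lceil\frac{8LB}{\alpha\rho g}\Big\rceil. \tag{6}
$$

Appendix C specifies the batch size. Write $G(b,x^{-k})$ for the expected payoff of action $b$ against the current distributions of the roles other than $k$.

**Lemma 7 (Gradient learners are local).** *Use the settings (6). Consider a stage with $0\le G\le B+2$ and $1\le Z\le2B$. Suppose each update of each role $k$ has $\lambda\hat f=aq$, where*

$$
a\in[\alpha\rho/Z,\ 1/Z],\qquad |q_b-G(b,x^{-k})|\le g/8\quad\text{for every }b. \tag{7}
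$$

*Then (S) holds. If $Z\ge B$, then (C) holds as well.*

Appendix B proves the lemma. Once later layers are locked, each state in the current layer faces an almost fixed table, which gives (7). Bonuses in that layer do not change action values at later states, so completed layers stay locked. Appendix C completes the proof of Theorem 1.

**Hidden sources and partial observations.** Backward induction can fail when sources have different dynamics and their identity is hidden. The many-role construction still applies if each table entry is treated as a role. A *decision point* is a pair consisting of a role and an observation.

**Corollary 8 (Tasks without a Markov state).** *Consider an episodic task with nonnegative common rewards totaling at most $1$. Suppose it has $N\ge2$ decision points, each with $n$ actions and each met at most once per episode. For each of the $K=n^N$ deterministic joint policies, suppose a drill presents every decision point once and pays a final reward of $1$ exactly when all responses agree with that policy.*

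*Then there are a blind schedule and learner settings under which any team of tabular gradient learners outputs $\pi^\circ$ with probability at least $1-\delta$. The policy $\pi^\circ$ depends only on the task and the draw, and is $\beta$-optimal among the $K$ policies. The schedule uses $(K/(\beta\delta))^{O(\log^2N)}\alpha^{-O(1)}$ episodes.*

This includes acyclic protocols with both sequential conflict and action-dependent paths. It needs no exploring starts, but $K$ is exponential in the number of decision points.

## 6 Which costs are unavoidable?

In a *best-response team*, roles take turns within each stage, beginning with role 1, and each has at least one turn. A role keeps its action if it is a best reply and otherwise switches to one. With its current action as its only active action, such a team is $(g,B)$-local for all admissible $g,B$. The results of Section 4 therefore apply to it.

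**Rewarding mismatches matters.** Suppose every source in a one-step library pays zero on mismatches and nonnegative rewards on matches. Each matched profile is then an equilibrium of every mixture, so no schedule moves a best-response team away from it.

**Theorem 9 (The gap limits teaching speed).** *Let $0<\gamma\le1/8$. Consider a blind schedule of at most $T$ stages that may mix the task with arbitrary auxiliary matrix games. Suppose it takes a best-response team from a fixed initial profile to the optimum with probability at least $2/3$, on every $2\times2$ task with gap $\gamma$. Then $T\ge\lfloor1/(4\gamma)\rfloor/12$.*

With Proposition 5, the stage complexity of teaching all local teams in these games is $\Theta(1/\gamma)$. When distinct profiles count as incompatible, the gap is exactly the compatibility margin. In this case the numerical margin determines the length of the shortest blind curriculum, up to constants. The lower bound is not asserted for each particular gradient learner.

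**Proposition 10 (Joint actions must be paid for).** *On one-state tasks with $K$ profiles, any blind schedule and learners using $E$ episodes have worst-case probability at most $(E+1)/K$ of outputting a $1/2$-optimal profile.*

This is the usual search argument, also used by Anonymous (2026). It rules out a cost polynomial in $N$. Both proofs are in Appendix D.

## 7 Conclusion

In fully observed tabular games with exploring starts, a fixed library of drills can make independent gradient learners both near-optimal and mutually compatible. The teacher needs the dimensions of the problem and bounds on coverage and step sizes, but no returns, pilots, or target tasks. The mechanism is to reward a miscoordination and then withdraw the reward slowly. We have not obtained a cost polynomial in $K$ uniformly in $N$. Shared neural parameters, unclipped logits, and stationary policies in discounted games are also outside the proofs.

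## A Nested fades

Let $\overline P$ consist of the vertices of $P$ and their neighbors. Say that $v$ *tops $P$ by $g$* if $v\in\overline P$, $v$ is a $g$-peak, and $v$ beats every other profile of $\overline P$ by at least $g$.

Consider a call $\mathrm{Fade}_d(P)$ within a round, with pivot $w$. Its *background* $G$ is $Q$ plus the bonuses of enclosing calls. Those bonuses lie on distinct profiles outside $P$. Thus $G(w)=Q(w)$ and $0\le G\le4d+2$. Write $G_u=G+u\mathbf 1_w$. Every earlier step $\Delta_{d'}$ is a multiple of $\Delta_d$, so (4) gives

$$
|G_u(w)-G(v)|\ge g_{d+1}\qquad\text{for every level }u\text{ and every }v\ne w. \tag{8}
$$

**Lemma 11.** *Under the assumptions of Proposition 6, each nonempty call has the following properties, with peaks measured in its background.*

1. *A team locked at a $g_d$-peak outside $\overline P$ stays there.*
2. *Suppose $v$ tops $P$ by $g_d$. A team that starts locked at the pivot, or at a $g_d$-peak in $\overline P$, ends locked at $v$.*

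*Proof.* The call changes payoffs only on $P$, so part 1 follows from Lemma 4. We prove part 2 by induction on the length of $P$. Empty subcalls do nothing. Each nonempty $P_i$ satisfies $w\in\overline{P_i}\subseteq\overline P$.

Call a level *high* if $v=w$ or $G_u(w)>G(v)$, and *low* otherwise. By (8), at a high level $w$ tops $P$ by $g_{d+1}$ in $G_u$, and hence tops each nonempty $P_i$. At a low level, $v$ tops $P$ by $g_{d+1}$ in $G_u$.

*The first level gathers the team at $w$.* This level is at least $4d+3$, so $w$ beats every other profile by at least $1$. If the team starts at $w$, or at a $g_d$-peak neighboring $w$, Lemma 4 locks it at $w$ in the first stage. Otherwise its starting profile is still a $g_d$-peak of $G_u$ and lies in $\overline{P_1}\cup\overline{P_2}$. The team stays there until the first subcall whose neighborhood contains it. By induction, that subcall takes it to $w$.

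*High levels keep it at $w$.* Once the team is at $w$, each stage at a high level leaves it there by Lemma 4. Each subcall returns it there by induction. This finishes the proof if $v=w$.

*The first low level takes it to $v$.* Let $v\ne w$. The last level is below $\Delta_d$ and $G(w)\le G(v)-2\Delta_d$, so a low level exists. At the first one, $G_u(w)>G(v)-\Delta_d$. Therefore $w$ beats every profile in $\overline P\setminus\{v,w\}$ by at least $\Delta_d\ge g_{d+1}$.

If $v$ neighbors $w$, Lemma 4(2) moves the team to $v$. Otherwise $w$ is still a $g_{d+1}$-peak, and $v\in\overline{P_1}\cup\overline{P_2}$. A nonempty $P_i$ with $v\notin\overline{P_i}$ is topped by $w$, so its subcall returns the team to $w$. The first $P_i$ with $v\in\overline{P_i}$ is topped by $v$, so its subcall takes the team to $v$.

*The remaining operations keep it at $v$.* All remaining levels are low, so $v$ is a $g_{d+1}$-peak. A stage leaves the team at $v$. A subcall either leaves it there by part 1 or returns it there by induction. ∎

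*Proof of Proposition 6.* Whenever $v^*\in\overline P$, it tops $P$ by $\gamma$ in $Q$. In a lucky round, (C) locks the team at $w$, and $v^*\in\overline P$. Lemma 11(2) applies.

Suppose instead that the team starts at $v^*$. If $w$ equals or neighbors $v^*$, Lemma 4 locks it at $w$ in the capture stage, and Lemma 11(2) applies again. Otherwise the capture stage leaves it at $v^*$. One of the two parts of Lemma 11 then applies, according to whether $v^*\in\overline P$.

Each call has at most $4\ell/g_\ell$ levels. The maximum number $T_d$ of stages in a call at depth $d$ satisfies $T_d\le(4\ell/g_\ell)(1+2T_{d+1})$ and $T_\ell=0$. Hence $T_0\le(12\ell/g_\ell)^\ell$. ∎

## B Gradient updates

**Lemma 12.** *Both rules have the following properties when updated with a vector $aq$, where $a\ge\underline a>0$ and $L\ge1$.*

1. *If a nonempty set $D$ contains every active action and leads in $q$ by a positive amount, it still contains every active action after the update.*
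2. *If $D$ leads by $\Lambda>0$ in $\lceil2L/(\underline a\Lambda)\rceil$ consecutive updates, it contains every active action afterward.*
3. *Every action $b$ satisfies $x_b^+\ge x_b-a(\max q-q_b)$.*

*Proof.* In parts 1 and 2 we may assume $D\ne[n]$.

*Projected rule.* Write $x_b^+=(x_b+aq_b-\theta)_+$, where $\theta$ normalizes the sum. If $D$ leads by $\Lambda$, choose $c$ with $q\ge c+\Lambda/2$ on $D$ and $q\le c-\Lambda/2$ elsewhere. If $\theta\ge ac$, each coordinate outside $D$ falls by $a\Lambda/2$ or becomes zero. If $\theta<ac$, each coordinate in $D$ rises by at least $a\Lambda/2$. In either case

$$
x^+(D^c)\le\big(x(D^c)-a\Lambda/2\big)_+,
$$

which proves parts 1 and 2. Also $\theta\le a\max q$, since otherwise the new coordinates would sum to less than $1$. This gives part 3.

*Softmax rule.* Put $\Phi=\max_Dz-\max_{D^c}z\in[-L,L]$. The set $D$ contains every active action exactly when $\Phi=L$. Adding $aq$ raises $\Phi$ by at least $a\Lambda$. Normalizing and clipping then truncate it to $[-L,L]$. Thus $\Phi^+\ge\min\{L,\Phi+a\Lambda\}$, proving parts 1 and 2.

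For part 3, let $e=a(\max q-q_b)$. The maximum subtracted in the update is at most $a\max q$, so $z_b^+\ge z_b-e$. If coordinate $c$ is clipped, then $z_c^+=-L\le z_c$. If it is not, then $z_b^+-z_c^+\ge z_b-z_c+a(q_b-q_c)$. In both cases $z_b^+-z_c^+\ge z_b-z_c-e$. Hence $x_b^+\ge\exp(-e)\,x_b\ge x_b-e$. ∎

Since $L\le e^{L/2}$, we have $B+2+4H\le2C_0He^{L/2}$. The settings (6) therefore give

$$
N\epsilon(B+2+4H)\le g/16. \tag{9}
$$

Under either rule, a role's inactive actions have total probability at most $\epsilon$ under $x$.

*Proof of Lemma 7.* **Settling.** While the team is locked in $A$, the other roles' distributions put mass at most $N\epsilon$ outside it. By (7) and (9), $q$ is coordinatewise within $g/4$ of the payoff vector against a distribution supported in the box. Both $A_k$ and $A'_k$ thus lead in $q$ by $g/2$. Lemma 12(1) keeps the team locked in $A$ at every update. Since $a\ge\alpha\rho/(2B)$, Lemma 12(2) locks it in $A'$ by the end of the stage.

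**Capture.** Here $Z\ge B\ge12n$. For each role $k$ and action $b\ne w_k$,

$$
q_{w_k}-q_b\ge B\prod_{l\ne k}x^l(w_l)-3. \tag{10}
$$

By Lemma 12(3), each $x^k(w_k)$ falls by at most $3/Z$ per update. Put $t_0=\lceil Z/(12n)\rceil$. The total fall during $t_0$ updates is at most $1/(4n)+3/Z\le1/(2n)$. So $x^k(w_k)\ge1/(2n)$ for all $k\ge2$ through the end of update $t_0$.

Whenever all other roles meet this lower bound, the right side of (10) is at least

$$
B(2n)^{1-N}-3\ge\Lambda:=24nL/(\alpha\rho).
$$

With $\underline a=\alpha\rho/Z$, we have $\lceil2L/(\underline a\Lambda)\rceil=t_0$. After $t_0$ updates, role 1 therefore has $w_1$ as its only active action, and $x^1(w_1)\ge1-\epsilon\ge1/(2n)$.

Every $w_k$ now leads by $\Lambda$. By Lemma 12(3), none of their probabilities decreases, so the leads persist. After $t_0$ further updates the team is locked at $w$, and it stays there. Finally, $2t_0\le\tau$ because $Z\le2B$. ∎

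## C From one table to the whole task

*Proof of Theorem 1.* **The selected policy.** Add $\xi_{h,w}$ to the reward for playing $w$ in layer $h$. Let $Q_s$ be the optimal action-value table of this tilted game at $s$, and let $\pi^\circ(s)$ be its first maximizer. Tilts add between $0$ and $\beta$ to any episode. Thus $0\le Q_s\le2$, and $\pi^\circ$ is $\beta$-optimal for the original task from every state.

**Four events.** Each of the following fails with probability at most $\delta/4$.

*(i) Every $Q_s$ has gap at least $\gamma$.* For $s$ in layer $h$, the difference $Q_s(w)-\xi_{h,w}$ depends only on later tilts. Given all other tilts, $w$ is a maximizer with lead below $\gamma$ only if $\xi_{h,w}$ lies in an interval of length $\gamma$. A union bound gives failure probability at most $K|S|H\gamma/\beta\le\delta/4$.

*(ii) If $N>2$, the offsets are separated for every $Q_s$.* The offsets are independent of the tilts, so the failure probability is at most $2|S|K^2\ell^2/M\le\delta/4$.

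*(iii) Every state has a lucky round in its layer's block.* Given the past, each round is lucky for that state with probability $p_0$. The failure probability is at most $|S|(1-p_0)^R\le\delta/4$.

*(iv) Every estimate (1) is within $\zeta=\rho g/(32B)$ of its conditional mean.* Let $U$ be an upper bound on the total number of updates, and take

$$
m=\Big\lceil\frac{n^2}{2\epsilon^2\zeta^2}\log\frac{8Nn|S|U}{\delta}\Big\rceil .
$$

Given the past, the summands in (1) are independent and lie in $[0,n/\epsilon]$. Hoeffding's inequality and a union bound over at most $Nn|S|U$ estimates give the claim.

We now argue deterministically on the intersection of these events.

**Backward induction.** We claim that, from the end of block $h$ onward, the team is locked at $\pi^\circ(s)$ at every state $s$ of layer $h$. Assume this for all later layers. Fix $s$ in layer $h$ and any stage from the start of block $h$ onward.

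Let $G$ be $Q_s$ plus the stage's layer-$h$ bonuses. A capture stage has total bonus $B$. Any other stage has total bonus at most $2\ell(\ell+1)\le B$. Hence $0\le G\le B+2$ and $Z\le1+K\beta+B\le2B$, with $Z\ge B$ in capture stages.

At a given update, let $p(s)\in[\rho,1]$ be the probability of visiting $s$. Let $\widetilde Q$ be the behavior policy's action-value table at $s$ when all current drill weights are added to the task rewards. The task and drills share their dynamics, so

$$
\mathbb E\hat f_b(s)=\frac{p(s)}Z\,\widetilde Q(b,\tilde x^{-k}).
$$

Put $q=Z\hat f(s)/p(s)$ and $a=\lambda p(s)/Z$. Three errors separate $q_b$ from $G(b,x^{-k})$.

- Later layers carry only their tilts, and each role there deviates from $\pi^\circ$ with probability at most $2\epsilon$ per step. Continuation returns lie in $[0,2]$, so $\|\widetilde Q-G\|_\infty\le4NH\epsilon$.
- Exploration at $s$ changes the expectation of $G$ by at most $N\epsilon(B+2)$.
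- Sampling contributes at most $Z\zeta/\rho\le g/16$.

By (9), their sum is at most $g/8$. Thus (7) holds at every update, and Lemma 7 supplies (S) in every stage and (C) in every capture stage.

By Proposition 5 or 6, a lucky round locks the team at $\pi^\circ(s)$, and every later round of the block ends there too. After block $h$, the table is $Q_s$, in which $\pi^\circ(s)$ is a $\gamma$-peak. Lemma 4(1) keeps the team locked there at every update. This proves the claim, so the output is $\pi^\circ$.

**Cost.** For two roles there are $HR(12/\gamma+2)$ stages. For more roles, $1/g=(2M)^\ell/\gamma=X^{O(\ell)}$, so Proposition 6 gives $X^{O(\ell^2)}$ stages. Since $C_0\le24K^2/(\alpha\rho)$, the $m\tau$ episodes per stage are polynomial in $X$, $1/g$, and $1/(\alpha\rho)$. This proves parts 1 and 2.

For part 3, set all tilts to zero and round the known gap down to the reciprocal of an integer. Event (i) then holds by assumption, and $\pi^\circ$ is optimal. ∎

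*Proof of Corollary 8.* Treat the decision points as roles in a one-state game whose payoff $Q(w)$ is the return of joint policy $w$. Each point is met at most once, so its action may be sampled in advance. Expected return is therefore the multilinear extension of $Q$, and the stated drills have payoff tables $\mathbf 1_w$.

Neither the event of reaching point $k$ nor the rewards before it depend on the action sampled there. The mean of (1) is thus $G(b,\tilde x^{-k})/Z$, up to a constant independent of $b$, where $G$ is $Q$ plus the drill weights. Both update rules ignore such a constant. The preceding proof applies with $H=|S|=\rho=1$. ∎

## D Lower bounds

*Proof of Theorem 9.* Put $J=\lfloor1/(4\gamma)\rfloor$. Choose one of the disjoint intervals

$$
[\,1/2+2i\gamma,\ 1/2+(2i+1)\gamma\,],\qquad 0\le i<J,
$$

uniformly at random. Assign its endpoints to the two diagonal entries of $Q$ in random order, and set the other entries to zero. This task has gap $\gamma$.

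Fix a draw of the schedule. Each stage has table $c_tQ+D_t$, with $c_t$ and $D_t$ independent of $Q$. The team's behavior is determined by the signs of four unilateral payoff differences per stage. Each difference is an affine function of one diagonal entry, so it is constant or has one root. At most $4T$ intervals contain such a root.

On any other interval, the team behaves identically under the two orders and succeeds under at most one. Its average success probability is therefore at most $1/2+2T/J$. Averaging over schedules preserves this bound. Success probability $2/3$ requires $T\ge J/12$. ∎

*Proof of Proposition 10.* Let the task pay $1$ at one uniformly random profile and $0$ elsewhere. Fix all randomness of the schedule and learners, and run them on the all-zero task. They play at most $E$ profiles and output one more. If the rewarding profile is outside this set, the actual run is identical and its output has value $0$. The success probability is at most $(E+1)/K$. ∎
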